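\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\mP}{\mathcal P}
\newcommand{\res}{\mathbf{res}}
\newcommand{\dec}{\mathbf{dec}}
\newcommand{\LMO}{\mathbf{LMO}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\sign}{\mathbf{sign}}
\newcommand{\one}{\mathbf 1}
\newcommand{\rt}{\mathrm{root}}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{The Optimal Rate of Conditional Gradient Methods\\ for Nonconvex Gauge Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
After $t$ calls to a linear maximization oracle, conditional gradient methods guarantee a gap of order $1/t$ on convex problems and $1/\sqrt t$ on nonconvex ones. Sun and Bach proposed a reweighted method meant to keep the rate $1/t$ for concave gauge penalties. We show that the best possible rate in dimension $d$ is $\min\{d/t,1/\sqrt t\}$, up to logarithmic factors, once $d$ exceeds a power of $\log t$. The upper bound comes from a new method that rewards the volume spanned by the collected atoms. It holds for every compact set of atoms and every smooth loss, convex or not. In particular, nonconvex minimization over any compact convex set admits a Frank--Wolfe gap of order $d/t$. The lower bound holds for all randomized methods, already for least squares with the SCAD penalty. It also shows that computing a small safe region for screening can take $2^{\Omega(\sqrt d)}$ oracle calls.
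\end{abstract}

\section{Introduction}

A conditional gradient method (CGM) builds a sparse solution from a compact set of atoms $\mP_0\subset\R^d$. It sees this set only through the linear maximization oracle $\LMO(z)\in\arg\max_{p\in\mP_0}z^Tp$. We ask how many calls are needed when the problem is nonconvex. We take the problem of Sun and Bach \cite{SB}, written in terms of the coefficients:
\begin{equation}\label{eq:main}
\underset{c\ge0}{\mathrm{minimize}}\quad F(c):=f(Pc)+\phi(r(c)),\qquad Pc=\sum_{p\in\mP_0}c_p\,p,\qquad r(c)=\sum_{p\in\mP_0}\gamma(c_p).
\end{equation}
Here $c$ has finite support, $f$ is smooth, $\phi$ is convex and nondecreasing, and $\gamma$ is concave and nondecreasing. Progress is measured by the residual $\res(c)$, which is the gap of the problem obtained by linearizing $r$ at $c$.

A standard step gives a new atom a weight of order $\epsilon$, the current gap, and so gains $\epsilon^2$. We instead descend on $F-\mu V$, where $V(c)$ is a log-volume of the weighted atoms and $\mu\approx\epsilon/d$. A violated atom can then be \emph{exchanged} against the old ones while $Pc$ hardly moves. Each exchange gains a constant times $\mu$, however small the violation is.

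\paragraph{Example.} With $\phi(\xi)=\xi$ and $f(x)=\frac12\|x-b\|^2$, problem \eqref{eq:main} is concave penalized regression on the dictionary $\mP_0$. The usual choices of $\gamma$ are the log-sum penalty (LSP), MCP and SCAD. The oracle model is the relevant one when the dictionary is too large to list.

\subsection{Related work}

\paragraph{Convex CGM.} The method of Frank and Wolfe needs $O(1/\epsilon)$ calls to reach gap $\epsilon$ \cite{FW,Jaggi}, and this is optimal in high dimension \cite{Lan}. Recent work gives lower bounds for strongly convex sets \cite{GL}, and uses volume arguments to obtain logarithmic dependence on $\epsilon$ in finite dimension \cite{Log}. These results concern convex objectives.

\paragraph{Nonconvex CGM.} Lacoste-Julien \cite{LJ} proved the bound $O(1/\epsilon^2)$ for smooth objectives. For concave objectives it improves to $O(1/\epsilon)$, which also bounds the number of convex subproblems solved by the convex-concave procedure \cite{YS}. Solving those subproblems by CGM brings the number of calls back to $O(1/\epsilon^2)$ \cite{MHSY}. We know of no earlier bound $\mathrm{poly}(d)/\epsilon$ for general nonconvex problems in this model, and of no lower bound beyond the convex one.

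\paragraph{Reweighting and screening.} Sun and Bach \cite[Theorem 3]{SB} state a dimension-free $O(1/t)$ rate for their reweighted penalized CGM (RP-CGM). Their argument uses that the residual dominates the objective error, which can fail when $\gamma$ is nonlinear. They also extend gap-based screening \cite{FGS} to \eqref{eq:main}, with a rule whose safety depends on an unknown linearization error. The rules of \cite{RGS} screen the convex subproblems of a reweighted method.

\paragraph{Barriers and volumes.} Ye \cite{Ye} finds an $\epsilon$-KKT point of a quadratic program with explicit constraints in about $1/\epsilon$ potential reduction steps. The idea of a fixed gain per step in a barrier potential comes from there. The idea of charging oracle calls to a log-volume comes from cutting plane methods \cite{Vaidya,LSW}. Our $V$ is a regularized form of the potential behind $\ell_1$ Lewis weights \cite{Lewis,CP}.

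\paragraph{Lower bounds for stationary points.} The hard functions of \cite{CDHS} use a new direction for each query. Constructions in low dimension hide a path \cite{Vavasis,BM}. We use smooth gates as in \cite{CDHS}, but arrange them as a binary counter so that directions are reused. Our locks adapt the string guessing argument of \cite{BGP}.

\subsection{Contributions and outline}

\begin{itemize}
\item We give a volumetric RP-CGM that reaches residual $\epsilon$ with
\[
O\big(\min\{d\Delta/\epsilon+d\log(2+\kappa),\ (1+\kappa)\Delta^2/\epsilon^2\}\big)
\]
calls (Theorem \ref{th:upper}). Here $\Delta$ bounds the initial error and $\kappa$ measures smoothness. The first bound also holds for the Frank--Wolfe gap over any compact convex set (Corollary \ref{cor:fw}).
\item We prove that every randomized method needs $\min\{d/\epsilon,1/\epsilon^2\}$ calls, up to logarithmic factors, on least squares problems (Theorem \ref{th:lower}). So a $1/t$ rate is attainable, but its constant must grow almost linearly with the dimension.
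\item We prove that a safe region of radius $1/\mathrm{poly}(d)$ can take $2^{\Omega(\sqrt d)}$ calls to find (Corollary \ref{cor:screen}). For convex penalties, polynomially many suffice.
\end{itemize}

\paragraph{Outline.} Section \ref{sec:upper} presents the method. Section \ref{sec:counter} builds a smooth function that is hard to explore, and section \ref{sec:lower} encodes it in a regression problem. Unmarked norms are Euclidean.

\section{Volumetric RP-CGM}\label{sec:upper}

\subsection{Stationary points}

At a point $c$, write $z=-\nabla f(Pc)$ and $\lambda=\phi'(r(c))$. The \emph{slack} of an atom is
\[
\delta_p=\partial F/\partial c_p=\lambda\gamma'(c_p)-z^Tp .
\]
The point is stationary if $\delta_p\ge0$ and $c_p\delta_p=0$ for all $p\in\mP_0$. By concavity, the linearization $\bar r(c';c)=r(c)+\sum_p\gamma'(c_p)(c_p'-c_p)$ is at least $r(c')$. Define
\begin{align*}
\res(c)&=\sup_{c'\ge0}\ \big\{z^T(Pc'-Pc)+\phi(r(c))-\phi(\bar r(c';c))\big\},\\
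\dec(c)&=\sup_{c'\ge0}\ \big\{F(c)-f(Pc')-\phi(\bar r(c';c))\big\}.
\end{align*}
The first quantity is the gap of the linearized problem, the measure used in \cite{SB}. The second is the decrease obtained by solving that problem exactly.

\begin{property}[Residual]\label{prop:res}
If all slacks are nonnegative, then $\res(c)\le\sum_pc_p\delta_p$. If $f$ is convex, then $\dec(c)\le\res(c)$.
\end{property}
\begin{proof}
By convexity of $\phi$, the expression maximized in $\res(c)$ is at most $\sum_p\delta_p(c_p-c'_p)$. The second claim follows from $f(Pc)-f(Pc')\le z^T(Pc'-Pc)$.
\end{proof}

\begin{assumption}\label{as:upper}
All atoms have norm at most $1$, and the starting point $c^0$ does not use the zero vector as an atom. Moreover:
\begin{itemize}
\item $\gamma$ is concave, nondecreasing and $C^1$ on $\R_+$, with $\gamma(0)=0$;
\item $\phi$ is convex, $\phi'\ge\lambda_0>0$, and $\phi'$ is $L_\phi$-Lipschitz;
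\item $\nabla f$ is $L_f$-Lipschitz, with $L_f>0$;
\item for some $\Delta,R>0$ and all $c\ge0$,
\begin{equation}\label{eq:growth}
F(c)\ge F(c^0)-\Delta+\Delta\|c\|_1/R .
\end{equation}
\end{itemize}
\end{assumption}

The loss need not be convex. If $f\ge f_{\min}$ and $\gamma'\ge\gamma_{\min}>0$, then \eqref{eq:growth} holds with $\Delta=F(c^0)-f_{\min}-\phi(0)$ and $R=\Delta/(\lambda_0\gamma_{\min})$. We set
\[
\beta=L_\phi/\lambda_0^2,\qquad L=L_f+2\beta\max_{\|x\|\le4R}\|\nabla f(x)\|^2,\qquad \kappa=LR^2/\Delta .
\]
For linear $\phi$ we have $\beta=0$ and $L=L_f$.

\begin{property}[Upper model]\label{prop:model}
If $\|c\|_1\le4R$, $c'\ge0$ and $m\ge\sum_p\delta_p(c_p'-c_p)$, then
\[
F(c')\le F(c)+m+\tfrac L2\|Pc'-Pc\|^2+\beta m^2 .
\]
\end{property}
\begin{proof}
Let $h=Pc'-Pc$ and $\xi=(m+z^Th)/\lambda$. Then $r(c')\le\bar r(c';c)\le r(c)+\xi$, and so
\[
\phi(r(c'))\le\phi(r(c))+\lambda\xi+\tfrac{L_\phi}2\xi^2\le\phi(r(c))+m+z^Th+\beta(m^2+\|z\|^2\|h\|^2).
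\]
Add the inequality $f(Pc')\le f(Pc)-z^Th+\frac{L_f}2\|h\|^2$.
\end{proof}

\subsection{The volume of a decomposition}

For a parameter $\rho>0$, define
\begin{equation}\label{eq:V}
V(c)=\min_{B\succ0}\ \Big\{\rho\sum_pc_p\|Bp\|+\tfrac12\tr B^2-\log\det B-\tfrac d2\Big\}.
\end{equation}
The objective is strictly convex and coercive on the symmetric positive definite matrices, so the minimizer $B$ is unique. Since $\frac12x^2-\log x\ge\frac12$, and since $I/J$ is feasible,
\begin{equation}\label{eq:Vbound}
0\le V(c)\le\rho\|c\|_1/J+d\log J\qquad\text{for all }J\ge1 .
\end{equation}
For each nonzero atom put $u_p=Bp/\|Bp\|$ and $w_p=\rho c_p\|Bp\|$. Differentiating \eqref{eq:V} in the variable $B^2$ and multiplying by $B$ on both sides gives
\begin{equation}\label{eq:lewis}
\sum_pw_pu_pu_p^T=I-B^2 .
\end{equation}
In particular $B\preceq I$, and the total weight satisfies
\begin{equation}\label{eq:w}
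w:=\sum_pw_p\le\min\{d,\rho\|c\|_1\}.
\end{equation}
The matrix $B$ is the identity on the orthogonal complement of the atoms in use. So \eqref{eq:V} can be solved in their span, without calling the oracle. We assume that it is solved exactly.

\begin{property}[Lower model]\label{prop:V}
Let $c'\ge0$ and $E=\rho\sum_p(c_p'-c_p)\|Bp\|\,u_pu_p^T$. If $E\succeq-\frac12I$, then
\[
V(c')\ge V(c)+\tr E-\|E\|_F^2 .
\]
\end{property}
\begin{proof}
Given $B'\succ0$, choose $A\succ0$ with $B'^2=BA^2B$. Then
\[
\|B'p\|=\|Bp\|\,\|Au_p\|\ge\|Bp\|\,u_p^TAu_p,\qquad \tr B'^2\ge\tr\big((2A-I)B^2\big).
\]
By \eqref{eq:lewis}, the objective of \eqref{eq:V} at $(c',B')$ is therefore at least
\[
\tr\big(A(I+E)\big)-\log\det A-\tfrac12\tr B^2-\log\det B-\tfrac d2 .
\]
The first two terms sum to at least $d+\log\det(I+E)$. Taking the trace of \eqref{eq:lewis} shows that $V(c)=d-\frac12\tr B^2-\log\det B-\frac d2$. Hence $V(c')\ge V(c)+\log\det(I+E)$. Finally, $\log(1+x)\ge x-x^2$ for $x\ge-\frac12$.
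\end{proof}

\subsection{The method}

Given a budget $t$, set
\[
\mu=\frac\Delta t,\qquad \rho=\sqrt{\frac L\mu},\qquad \epsilon_t=\frac\Delta{4t}+\Delta\min\Big\{\frac dt,\ 4\sqrt{\frac\kappa t}\Big\},\qquad Q=8LR^2+2\epsilon_t ,
\]
and use the step sizes $\theta=1/16$ and $\theta'=\mu/(8Q)\le1/4$. Call $c$ \emph{balanced} if $\sum_p|c_p\delta_p-\mu w_p|\le\mu/4$. The method has two updates:
\begin{align*}
c_p'&=c_p\big(1-\theta'\,\sign(c_p\delta_p-\mu w_p)\big),&&\text{(Balance)}\\
c_p'&=c_p\big(1-\theta\,u_p^Tu_q\big)+\frac{\theta}{\rho\|Bq\|}\,1_{p=q}.&&\text{(Exchange $q$)}
\end{align*}
Both keep the coefficients nonnegative.

\paragraph{Algorithm 1 (volumetric RP-CGM).} Start at $c^0$, and repeatedly apply the first rule that fits.
\begin{enumerate}
\item If $c$ is not balanced, apply (Balance).
\item If some $q$ with $c_q>0$ has $\delta_q<0$, apply (Exchange $q$).
\item Call $q=\LMO(z)$. If $z^Tq>\lambda\gamma'(0)$, apply (Exchange $q$). Otherwise return $c$.
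\end{enumerate}
Since $\gamma'\le\gamma'(0)$, every exchanged atom has negative slack. At termination, every atom of $\mP_0$ has nonnegative slack.

\subsection{Convergence}

Let $\Phi=F-\mu V$.

\begin{lemma}[One step descent]\label{lem:step}
Suppose that $\|c\|_1\le4R$ and $\beta\epsilon_t\le1$.
\begin{enumerate}
\item If $c$ is balanced and $\delta_q<0$, then (Exchange $q$) decreases $\Phi$ by at least $3\mu/128$.
\item If $c$ is not balanced, then (Balance) decreases $\Phi$ by at least $\mu^2/(64Q)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:w}, $\mu(w+\frac14)\le\epsilon_t$.

(1) We first show that $Pc$ hardly moves. By \eqref{eq:lewis},
\[
\rho B(Pc'-Pc)=\theta u_q-\theta(I-B^2)u_q=\theta B^2u_q .
\]
Thus $\|Pc'-Pc\|\le\theta/\rho$ and $\frac L2\|Pc'-Pc\|^2\le\frac12\theta^2\mu$.

Put $\alpha_p=u_p^Tu_q$ and $a=\sum_pw_p\alpha_p$. By \eqref{eq:lewis}, $\sum_pw_p\alpha_p^2\le1$, so $a^2\le w$. Since $\delta_q<0$ and $c$ is balanced,
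\[
\sum_p\delta_p(c'_p-c_p)\le-\theta\sum_pc_p\delta_p\alpha_p\le\theta\mu(\tfrac14-a)=:m .
\]
By Cauchy--Schwarz, $\beta m^2\le\frac54\beta\theta^2\mu^2(w+\frac14)\le\frac54\theta^2\mu$. Property \ref{prop:model} gives
\[
F(c')-F(c)\le\mu\big(\theta(\tfrac14-a)+2\theta^2\big).
\]

In Property \ref{prop:V} we have $E=\theta(u_qu_q^T-Z)$, where $Z=\sum_pw_p\alpha_pu_pu_p^T$. Now
\[
\|Z\|_F^2=\sum_pw_p\alpha_p\,u_p^TZu_p\le\Big(\sum_pw_p\|Zu_p\|^2\Big)^{1/2}\le\|Z\|_F .
\]
So $\|E\|_F\le2\theta$, and $V(c')-V(c)\ge\theta(1-a)-4\theta^2$. The terms in $a$ cancel, leaving
\[
\Phi(c')-\Phi(c)\le\mu\big(-\tfrac34\theta+6\theta^2\big)=-3\mu/128 .
\]

(2) Now put $\alpha_p=\sign(c_p\delta_p-\mu w_p)$ and $a=\sum_pw_p\alpha_p$. Since $c$ is not balanced, Property \ref{prop:model} applies with $m=-\theta'\mu(a+\frac14)$. Here $|m|\le\theta'\epsilon_t$ and $\|Pc'-Pc\|\le4R\theta'$. The matrix $E=-\theta'\sum_pw_p\alpha_pu_pu_p^T$ has trace $-\theta'a$, operator norm at most $\theta'$, and nuclear norm at most $\theta'w$. Hence $\|E\|_F^2\le\theta'^2w$, and
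\[
\Phi(c')-\Phi(c)\le-\tfrac14\theta'\mu+\theta'^2(8LR^2+\beta\epsilon_t^2+\mu w)\le-\tfrac14\theta'\mu+\theta'^2Q=-\frac{\mu^2}{64Q}.\qedhere
\]
\end{proof}

\begin{thm}[Convergence]\label{th:upper}
Given assumption \ref{as:upper}, let $t\ge\max\{1,\min\{4\kappa,\,d\log(4\kappa)\}\}$ satisfy $\beta\epsilon_t\le1$. Then Algorithm 1 stops after at most $86t+1$ LMO calls and $O((1+\kappa)t^2)$ iterations. Its output has nonnegative slacks, satisfies $F(c)\le F(c^0)+3\Delta$, and
\[
\res(c)\le\sum_pc_p\delta_p\le\frac\Delta{4t}+\Delta\min\Big\{\frac dt,\ 4\sqrt{\frac\kappa t}\Big\}.
\]
Moreover $\res(c)\le(s+\frac12)\Delta/t$, where $s$ is the dimension of the span of the atoms whose slack at the output is at most $2\sqrt{L\Delta/t}$.
\end{thm}
\begin{proof}
Take $J=\max\{1,\sqrt{4\kappa/t}\}$ in \eqref{eq:Vbound}. Then $\mu\rho/J\le\Delta/(2R)$, and the condition on $t$ gives $d\log J\le t$. Hence $\mu V(c)\le\Delta+\Delta\|c\|_1/(2R)$. By \eqref{eq:growth},
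\[
\Phi(c)\ge F(c^0)-2\Delta+\Delta\|c\|_1/(2R),\qquad\text{while}\qquad\Phi(c^0)\le F(c^0).
\]
By induction with Lemma \ref{lem:step}, $\Phi$ decreases at every step and all iterates have $\|c\|_1\le4R$. They also satisfy $F=\Phi+\mu V\le F(c^0)+3\Delta$.

The total decrease of $\Phi$ is at most $2\Delta$. So there are at most $256t/3$ exchanges, and at most $128Q\Delta/\mu^2=O((1+\kappa)t^2)$ balancing steps. Every LMO call except the last is followed by an exchange. The output is balanced, so $\sum_pc_p\delta_p\le\mu(w+\frac14)\le\epsilon_t$, and Property \ref{prop:res} applies.

For the last claim, note that $2\sqrt{L\Delta/t}=2\mu\rho$. By \eqref{eq:lewis}, the atoms with $\delta_p\le2\mu\rho$ contribute at most $s$ to $w$. Every other atom has $\mu w_p\le c_p\delta_p-\mu w_p$, so together these contribute at most $\frac14$.
\end{proof}

\paragraph{Comparison with CGM.} The second term of the minimum is the usual nonconvex rate \cite{LJ}. The first does not involve the smoothness of $f$, the concavity of $\gamma$ or the geometry of the atoms. The threshold $2\sqrt{L\Delta/t}$ has the same form as the screening threshold of \cite{SB}. Thus $d$ can be replaced by the rank of the atoms that survive such a test.

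\subsection{Constrained problems}

Since the bound $d\Delta/t$ depends on $L$ only through a logarithm, a constraint can be imposed by a stiff penalty.

\begin{corollary}[Frank--Wolfe gap]\label{cor:fw}
Let $\mathcal C\subset\R^d$ be compact and convex with diameter $D>0$, and let $g$ have an $L_g$-Lipschitz gradient on $\R^d$. Let $x^0\in\mathcal C$, $g(x^0)-\min_{\mathcal C}g\le\Delta_0$ and $0<\epsilon\le\Delta_0$. Put $H=\Delta_0+2D\max_{\mathcal C}\|\nabla g\|+4L_gD^2$. Then a point $\bar x\in\mathcal C$ with $\max_{p\in\mathcal C}\nabla g(\bar x)^T(\bar x-p)\le3\epsilon$ can be found with $O(d\Delta_0/\epsilon+d\log(H/\epsilon))$ calls to the LMO of $\mathcal C$.
\end{corollary}
The proof is in appendix \ref{app:fw}.

\section{A smooth counter with locks}\label{sec:counter}

In \eqref{eq:main} with convex $f$, all negative curvature comes from individual coefficients, and few coefficients can be large. A hard instance must therefore reuse its nonconvex directions. We build a function of $O(\ell^2)$ variables whose stationary points lie behind $2^\ell$ consecutive locks.

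\subsection{Construction}

Let $\ell$ be a large integer, and set $N=2^\ell$, $k=4\ell$ and $K=k(2\ell+1)$. Fix an integer $n$ with $8\le n\le N$. Consider the complete binary tree of height $\ell$, whose leaves have height $0$. A node $I$ has a left child $I0$ and a right child $I1$. Each node has an \emph{address} $s_I\in\{\pm1\}^k$, and each leaf has a \emph{key} $\sigma_I\in\{\pm1\}^n$. These secrets are independent and uniformly random.

Split $u\in\R^K$ into $2\ell+1$ \emph{registers} of length $k$. The root has its own register. At each height $j<\ell$, the left children share one register and the right children share another. Write $u_{[I]}$ for the register of $I$. For $I$ at height $j$, put $\eta^I=2^{-j/2}s_I\odot u_{[I]}$, where $\odot$ is the entrywise product.

Fix smooth nondecreasing functions $\chi,\varphi:\R\to[0,1]$ with bounded first and second derivatives. We require $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $\varphi'\ge\frac15$ on $[-1,3]$. The \emph{gates} and the \emph{drive} of $I$ are
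\[
g_a^I=\prod_{i=1}^k\chi(\eta_i^I-a)\quad(a=0,1,2),\qquad \pi^I=\frac1k\sum_{i=1}^k\varphi(\eta_i^I).
\]
The gates of $I$ and their gradients vanish unless $\sign(u_{[I]})=s_I$. Define $W_I=\pi^I$ at a leaf. At height $j\ge1$, with $E_j=(2j+1)2^j$, define
\begin{equation}\label{eq:W}
W_I=(1-g_1^{I0})\,W_{I0}+g_1^{I0}E_{j-1}+g_2^{I0}\,W_{I1}+2^j\big(g_0^{I0}\pi^{I0}+g_2^{I0}g_2^{I1}\pi^I\big).
\end{equation}
By induction, $0\le W_I\le E_j$. Let $W=W_\rt$.

We think of $W$ as a reward. As the register of $I0$ grows, the reward of the left subtree is replaced by the constant $E_{j-1}$. This frees the lower registers, and only then is the right subtree switched on.

Define multipliers by $m_\rt=1$, $m_{I0}=(1-g_1^{I0})m_I$ and $m_{I1}=g_2^{I0}m_I$. Since $g_2^{I0}>0$ implies $g_1^{I0}=1$, at most one node of each height has a nonzero multiplier. Unrolling \eqref{eq:W} gives
\[
W=\widehat W+\sum_{\text{leaves }I}m_I\pi^I,
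\]
where $\widehat W$ is defined by the same recursion with the value $0$ at the leaves.

\subsection{Stationary points}

Let $\nu_0=1/(100k)$.

\begin{lemma}[No early stationary point]\label{lem:counter}
Let $D$ be diagonal with entries in $[\nu_0,3\nu_0]$. If $\|\nabla W(u)-Du\|\le\nu_0/2$, then all entries of $\eta^\rt$ exceed $3$.
\end{lemma}
\begin{proof}
We first show that for a node $I$ at height $j$,
\begin{equation}\label{eq:push}
\partial W/\partial\eta_i^I\ge2^j\varphi'(\eta_i^I)/k\quad\Longrightarrow\quad\eta_i^I>3 .
\end{equation}
Up to sign, the corresponding entry of $\nabla W-Du$ is $2^{-j/2}\partial W/\partial\eta_i^I-2^{j/2}D'\eta_i^I$ for some $D'\in[\nu_0,3\nu_0]$. This is at least $\nu_0$ if $\eta_i^I<-1$. It is at least $20\nu_0-9\nu_0$ if $\eta_i^I\in[-1,3]$. This proves \eqref{eq:push}.

Suppose that $m_I=1$. Then all other multipliers at that height vanish, so $W$ and $W_I$ have the same partial derivatives in the lower registers. Also, $(1-g_1^{I0})W_{I0}+g_1^{I0}E_{j-1}$ is nondecreasing in $g_1^{I0}$, because $W_{I0}\le E_{j-1}$. Hence the right side of \eqref{eq:W} is nondecreasing in each gate and each drive that appears in it. Applying these two remarks to the parent of $I$ shows that
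\begin{equation}\label{eq:mono}
m_I=1\quad\Longrightarrow\quad\partial W/\partial\eta_i^I\ge\partial W_I/\partial\eta_i^I .
\end{equation}
For the root, \eqref{eq:mono} is an equality.

We now prove by induction on the height that $m_I=1$ implies $\min_i\eta_i^I>3$. For a leaf this follows from \eqref{eq:push} and \eqref{eq:mono}. Let $I$ have height $j\ge1$ and $m_I=1$.

If $\min_i\eta_i^{I0}\le1$, then $g_1^{I0}=0$ and $m_{I0}=1$, which contradicts the induction hypothesis. So $g_0^{I0}=1$, and $\partial W/\partial\eta_i^{I0}\ge2^j\varphi'(\eta_i^{I0})/k$ for all $i$. By \eqref{eq:push}, $g_2^{I0}=1$. Then $m_{I1}=1$, and the induction hypothesis gives $g_2^{I1}=1$. Therefore $\partial W_I/\partial\eta_i^I=2^j\varphi'(\eta_i^I)/k$, and \eqref{eq:push} and \eqref{eq:mono} complete the induction. The lemma is the case $I=\rt$.
\end{proof}

\subsection{Locks and queries}

Let $\omega:\R^K\to[0,1]$ be a smooth radial cutoff with a fixed profile, equal to $1$ for $\|u\|\le\frac14$ and to $0$ for $\|u\|\ge\frac12$. For a large absolute constant $C_0$, set
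\[
H=C_0\ell^3,\qquad S=H\sqrt N,\qquad \nu=\nu_0/H .
\]
For each label $y\in\mathcal Y=\{0,\pm e_1,\dots,\pm e_n\}\subset\R^n$, define $U_y:\R^K\to\R$ by
\[
U_0(u)=\frac{\omega(u)W(Su)}{HS^2},\qquad U_y=\widehat U-y^T\zeta\quad(y\ne0),
\]
where
\[
\widehat U(u)=\frac{\omega(u)\widehat W(Su)}{HS^2},\qquad
\zeta(u)=\frac{2\omega(u)}{HS^2}\sum_{\text{leaves }I}m_I(Su)\,\sigma_I .
\]

\begin{property}[Scaled counter]\label{prop:U}
For all values of the secrets, all $y\in\mathcal Y$ and all $u$:
\begin{enumerate}
\item $|U_y|\le\frac12$, $\|\nabla U_y\|\le\nu/8$ and $\|\nabla^2U_y\|\le\frac12$.
\item $U_y+y^T\zeta\le U_0$ and $\|\zeta\|^2\le4n/S^4$.
\item If $D$ is diagonal with entries in $[\nu,3\nu]$ and $\|\nabla U_0(u)-Du\|\le\nu/(2S)$, then all entries of $s_\rt\odot u_{[\rt]}$ exceed $3/H$.
\end{enumerate}
\end{property}
The proof is in appendix \ref{app:U}.

A \emph{counter query} is a pair $(u,z)\in\R^K\times\R^n$. Its answer is $(y,U_y(u),\nabla U_y(u))$, where $y$ maximizes $U_y(u)+y^Tz$ over $\mathcal Y$. Ties are broken by a fixed order.

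\begin{lemma}[Query bound]\label{lem:query}
A randomized algorithm that makes $T\le Nn/(4\log_2(4n))$ counter queries outputs $s_\rt$ with probability at most $1/4$.
\end{lemma}
\begin{proof}
We may fix the random bits of the algorithm. Number the leaves $1,\dots,N$ from left to right, and say that a node \emph{belongs to phase $j$} if its rightmost leaf is $j$.

We run the algorithm against a modified oracle, starting in phase $1$. In phase $j$, the oracle replaces by zero the gates of all nodes that belong to phases $j,\dots,N$. Phase $j$ ends after the first query with $\sign(z)=\sigma_j$. We then reveal $\sigma_j$ and the addresses that belong to phase $j$.

Consider a query in phase $j$. Each leaf $j'>j$ has multiplier zero, since $m_{j'}$ contains the gate $g_2$ of a node that belongs to phase $j'-1$. In $\widehat W$, the drive of an unrevealed node is multiplied by one of its own gates or by a gate of its right child. Both are zero. So $\widehat U$ and all multipliers depend only on revealed secrets. There are three cases.
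\begin{itemize}
\item The query ends the phase. Then the answer depends only on secrets revealed by the end of the phase.
\item $\omega(u)m_j(Su)=0$. This nonnegative function then has zero gradient at $u$, and the answer depends only on secrets already revealed.
\item $\omega(u)m_j(Su)>0$ and $\sign(z)\ne\sigma_j$. Then
\[
\max_{y\ne0}\ \{U_y(u)+y^Tz\}=\widehat U(u)+\|z-\zeta(u)\|_\infty\ge\widehat U(u)+\frac{2\omega(u)m_j(Su)}{HS^2}>U_0(u).
\]
So $y\ne0$, and the answer is determined by the revealed secrets, $y$ and $y^T\sigma_j$.
\end{itemize}

It follows that, given the history before any query, the unrevealed addresses are uniform. The modified and true oracles can differ only on a query with $\sign(u_{[I]})=s_I$ for some unrevealed $I$. The probability that this ever happens is at most $2NT2^{-k}$.

It also follows that $\sigma_j$ is uniform at the start of phase $j$, and that a query which does not end the phase has at most $4n$ possible answers. Let $q=\lfloor n/(2\log_2(4n))\rfloor$. Given the history before the phase, its first $q$ queries lie in a fixed set of size at most $(4n)^q\le2^{n/2}$. So the phase ends within $q$ queries with probability at most $2^{-n/2}\le\frac1{16}$.

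By Markov's inequality, with probability at least $\frac78$, fewer than $N/2$ phases are this short. In that case, finishing all phases takes more than $N(q+1)/2\ge T$ queries, and $s_\rt$ stays unrevealed. The success probability is thus at most $\frac18+(2NT+1)2^{-k}\le\frac14$, using $T\le N^2$ and $2^k=N^4$.
\end{proof}

\section{Lower bounds for concave penalized least squares}\label{sec:lower}

\begin{assumption}\label{as:lower}
The function $\gamma$ is concave and nondecreasing, $\gamma(0)=0$, and $\gamma'$ is Lipschitz. There is a point $a>0$ near which $\gamma$ is $C^3$ and at which $\gamma''(a)<0$.
\end{assumption}
This covers LSP, MCP and SCAD, as well as versions that are extended linearly beyond some point, as in \cite{SB}. Scaling the atoms, the response and the objective by constants, we may assume that $\gamma'$ is $\frac12$-Lipschitz. Write $\gamma''(a)=-2h$, so that $0<h\le\frac14$. In this section, implied constants depend only on $\gamma$.

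\subsection{The atoms}

Let $G_y(u)=\frac12\|u\|^2+U_y(u)$. By Property \ref{prop:U}, $G_y$ is strongly convex and $\frac32$-smooth. Its gradient is a bijection of $\R^K$ that fixes every $u$ with $\|u\|\ge\frac12$, so it maps the unit ball onto itself. The conjugate satisfies $|G_y^*|\le1$ on the unit ball, and $G_y^*=\frac12$ on the unit sphere.

Set $A=c_0\nu/\sqrt K$ for a small constant $c_0$, and $\vartheta=(1+2\nu)h/(1-h)<1$. Let $\Lambda\ge2$. In $\R^K\times\R^K\times\R^n\times\R^n\times\R\times\R$, we define \emph{register atoms}, \emph{path atoms} and a response:
\begin{align*}
q_i&=\big(e_i,\ \sqrt h\,e_i,\ 0,\ 0,\ 0,\ 0\big),&&1\le i\le K,\\
p(v,y,i)&=\Lambda\big(-Av,\ 0,\ y,\ e_i,\ \vartheta A^2G_y^*(v),\ 1\big),&&\|v\|\le1,\ y\in\mathcal Y,\ 1\le i\le n,\\
b&=\big(a\one,\ (\sqrt h\,a+\gamma'(a)/\sqrt h)\one,\ 0,\ \one/n,\ -1,\ 1+\gamma'(0)/\Lambda\big).
\end{align*}
Let $f(x)=\frac12\|x-b\|^2$. Only the path atoms depend on the secrets. The register atoms supply the negative curvature. The $n$ copies of each path atom spread its weight, so that the concavity of $\gamma$ has little effect on it.

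For $c\ge0$, put $\xi_i=c_{q_i}-a$, and sum over the path atoms to define
\[
(M,\bar v,\bar y,\bar e,\tau)=\sum_{p=p(v,y,i)}\Lambda c_p\,\big(1,v,y,e_i,G_y^*(v)\big).
\]
Then $\|\bar v\|\le M$, $|\tau|\le M$, and
\begin{equation}\label{eq:resid}
Pc-b=\big(\xi-A\bar v,\ \sqrt h\,\xi-\gamma'(a)\one/\sqrt h,\ \bar y,\ \bar e-\one/n,\ 1+\vartheta A^2\tau,\ M-1-\gamma'(0)/\Lambda\big).
\end{equation}
We have $f(0)=O(K)$, and the second and last blocks of \eqref{eq:resid} show that
\begin{equation}\label{eq:coercive}
f(Pc)\ge\|c\|_1-O(K).
\end{equation}

\begin{property}[Oracle simulation]\label{prop:sim}
With suitable tie breaking, each LMO call can be answered with at most one counter query.
\end{property}
\begin{proof}
The register atoms and the best index $i$ do not depend on the secrets. It remains to maximize an expression $\tilde u^Tv+\tilde z^Ty-\alpha G_y^*(v)$ over $\|v\|\le1$ and $y\in\mathcal Y$.

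Suppose that $\alpha>0$ and $u=\tilde u/\alpha$ lies in the unit ball. For each $y$ the maximum is $\alpha G_y(u)+\tilde z^Ty$. It is attained at $v=\nabla G_y(u)$, where $G_y^*(v)=u^Tv-G_y(u)$. So the counter query $(u,\tilde z/\alpha)$ determines a maximizing atom.

Otherwise the expression is convex in $v$, or it is concave with its unconstrained maximizer outside the ball. In both cases the maximum is attained on the unit sphere, where the atoms do not depend on the secrets.
\end{proof}

\subsection{Stationary points}

\begin{lemma}[Decoding]\label{lem:decode}
There are constants $c_1,C_1>0$ with the following property. Suppose that $n\le\nu^2S^2/48$, that $0<\epsilon\le c_1(A\nu/S)^2$, and that $\phi$ is the identity on $[0,C_1K]$. If $\gamma$ is linear on an interval $[0,a_0]$, take $\Lambda=\max\{2,4/a_0\}$. Otherwise take $\Lambda=\max\{2,(n\epsilon)^{-1/2}\}$. Then every $c^\circ$ with $\dec(c^\circ)\le\epsilon$ has $\|\xi^\circ\|_\infty=O(A)$, and all entries of $s_\rt\odot\xi^\circ_{[\rt]}$ are at least $2A/H$.
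\end{lemma}
\begin{proof}
Consider the convex function
\[
\widetilde F(c)=f(Pc)+\sum_i\gamma'(a+\xi_i^\circ)\,c_{q_i}+\gamma'(0)M/\Lambda .
\]
Let $l_i=\gamma'(a+\xi_i^\circ)-\gamma'(a)$. By \eqref{eq:resid}, up to an additive constant $\widetilde F$ equals
\[
\tfrac12\|\xi-A\bar v\|^2+\tfrac h2\|\xi\|^2+l^T\xi+\tfrac12\|\bar y\|^2+\tfrac12\|\bar e-\one/n\|^2+\tfrac12(1+\vartheta A^2\tau)^2+\tfrac12(M-1)^2 .
\]
It is a $1$-strongly convex function of $Pc$. The cone generated by $\mP_0$ is closed, because $\mP_0$ is compact and lies in an open halfspace. So $\widetilde F$ has a minimizer $c$, and
\begin{equation}\label{eq:sc}
\tilde\epsilon:=\widetilde F(c^\circ)-\widetilde F(c)\ge\tfrac12\|Pc^\circ-Pc\|^2 .
\end{equation}
From now on, symbols without $\circ$ refer to this minimizer.

\emph{Step 1: optimality conditions.} Spreading the weight of each path atom over its $n$ copies changes only $\bar e$. Hence $\bar e=(M/n)\one$. Minimizing over $\xi_i\ge-a$ gives
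\begin{equation}\label{eq:xi}
\xi_i=\max\{-a,\ (A\bar v_i-l_i)/(1+h)\}.
\end{equation}
Put $\alpha=\vartheta A^2(1+\vartheta A^2\tau)$. Every path atom satisfies
\begin{equation}\label{eq:kkt}
-A(\xi-A\bar v)^Tv+\bar y^Ty+\alpha G_y^*(v)+(1+1/n)(M-1)\ge0,
\end{equation}
with equality if its coefficient is positive.

\emph{Step 2: the mass is close to one.} By \eqref{eq:xi}, $\|\xi-A\bar v\|\le2AM+\gamma'(0)\sqrt K$. Sum the equalities in \eqref{eq:kkt} with weights $\Lambda c_p$, and use $\alpha\tau\ge-A^2M$. If $M\ge1$, this gives
\[
M-1\le A\big(2AM+\gamma'(0)\sqrt K\big)+A^2 .
\]
Hence $M\le1+O(A\sqrt K)\le2$, and $\alpha=\vartheta A^2(1+O(A^2))$. Taking $v=0$ and $y=0$ in \eqref{eq:kkt} gives $M\ge1-\alpha$.

\emph{Step 3: $\tilde\epsilon\le10\epsilon$.} Taking $c'=0$ in the definition of $\dec$ shows that $f(Pc^\circ)\le f(0)+\epsilon$. By \eqref{eq:coercive}, $\|c^\circ\|_1=O(K)$. By \eqref{eq:xi} and step 2, also $\|c\|_1=O(K)$. So $r(c^\circ)$ and $\bar r(c;c^\circ)$ lie in the range where $\phi$ is the identity. Taking $c'=c$ in the definition of $\dec$, and using $\gamma'\le\gamma'(0)$, we get
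\[
\tilde\epsilon\le\epsilon+\Pi,\qquad \Pi:=\sum_{\text{path atoms}}c_p^\circ\big(\gamma'(0)-\gamma'(c_p^\circ)\big)\le\frac12\sum_{\text{path atoms}}(c_p^\circ)^2\le\frac{\|\bar e^\circ\|^2}{2\Lambda^2}.
\]
By \eqref{eq:sc}, $\|\bar e^\circ\|^2\le2M^2/n+4\tilde\epsilon$. Since $\Lambda\ge2$, it follows that $\tilde\epsilon\le2\epsilon+8/(n\Lambda^2)$. For the second choice of $\Lambda$, this is at most $10\epsilon$. For the first choice it is at most $1$, so $M^\circ\le4$ by \eqref{eq:sc}. Then every path coefficient of $c^\circ$ is at most $a_0$, so $\Pi=0$ and $\tilde\epsilon\le\epsilon$.

\emph{Step 4: the registers.} By \eqref{eq:sc} and the second block of \eqref{eq:resid}, $\|\xi^\circ-\xi\|=O(\sqrt\epsilon)$. Thus $l_i=\gamma'(a+\xi_i)-\gamma'(a)+\psi_i$, where $\|\psi\|=O(\sqrt\epsilon)$. From \eqref{eq:xi},
\[
|\xi_i|\le2A+\tfrac12|\xi_i|+|\psi_i|.
\]
So $\xi_i$ and $\xi_i^\circ$ are $O(A)$, and the bound $-a$ is inactive. By Taylor's formula we may write $\gamma'(a+\xi_i)-\gamma'(a)=-(h+h_i)\xi_i$ with $h_i=h+O(A)$. Then \eqref{eq:xi} reads $(1-h_i)\xi_i=A\bar v_i-\psi_i$. Define $u=A(\xi-A\bar v)/\alpha$. Solving for $\xi$ and $\bar v$ gives
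\begin{equation}\label{eq:solve}
\xi_i=\frac{\alpha u_i}{Ah_i}+\frac{\psi_i}{h_i},\qquad \bar v_i=\frac{1-h_i}{h_i}\,\frac{\alpha}{A^2}\,u_i+\frac{\psi_i}{Ah_i}.
\end{equation}
By step 2 and the choice of $\vartheta$, the coefficient of $u_i$ in $\bar v_i/M$ is $(1+2\nu)(1+O(A\sqrt K))$. For small $c_0$ there is therefore a diagonal $D$, with entries in $[\nu,3\nu]$, such that
\begin{equation}\label{eq:fix}
\|\bar v/M-(I+D)u\|=O(\sqrt\epsilon/A)\le\nu/(4S).
\end{equation}
The last inequality holds for small $c_1$. Since $\|\bar v/M\|\le1$, it implies $\|u\|\le1$.

\emph{Step 5: $\bar v/M$ is close to $\nabla G_0(u)$.} Compare the weighted average of the equalities in \eqref{eq:kkt} with the inequality for $v=\nabla G_0(u)$ and $y=0$. This gives
\[
u^T\bar v-\tau\ge MG_0(u)+\|\bar y\|^2/\alpha .
\]
For any $u'$, Fenchel's inequality and Property \ref{prop:U}(2) give $u'^Tv-G_y^*(v)\le G_0(u')-y^T\zeta(u')$. Summing with weights $\Lambda c_p$,
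\[
u'^T\bar v-\tau\le MG_0(u')+\|\bar y\|\,\|\zeta(u')\| .
\]
Subtract the two displays, and use $\|\bar y\|\|\zeta\|-\|\bar y\|^2/\alpha\le\alpha\|\zeta\|^2/4$ and $\alpha\le M$. We obtain
\[
(u'-u)^T\bar v/M\le G_0(u')-G_0(u)+n/S^4 .
\]
Take $u'=u+\frac23(\bar v/M-\nabla G_0(u))$. Since $G_0$ is $\frac32$-smooth,
\[
\|\bar v/M-\nabla G_0(u)\|\le\sqrt{3n}/S^2\le\nu/(4S).
\]

Together with \eqref{eq:fix}, this gives $\|\nabla U_0(u)-Du\|\le\nu/(2S)$. By Property \ref{prop:U}(3), all entries of $s_\rt\odot u_{[\rt]}$ exceed $3/H$. In \eqref{eq:solve} we have $\alpha/(Ah_i)\ge A$. So all entries of $s_\rt\odot\xi^\circ_{[\rt]}$ are at least $3A/H-O(\sqrt\epsilon)\ge2A/H$.
\end{proof}

\subsection{Convergence}

In the next theorem, a method knows $f$, $\phi$, $\gamma$ and the distribution of $\mP_0$. It may call the LMO at any vector and compute without limit between calls. Its output need not be supported on atoms that it has seen.

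\begin{thm}[Lower bound]\label{th:lower}
Given assumption \ref{as:lower}, there are $C,\epsilon_0>0$, depending only on $\gamma$, for which the following holds. Let $0<\epsilon\le\epsilon_0$, $\Gamma=\log^C(1/\epsilon)$ and $d\ge\Gamma$. Let $\phi$ be convex and equal to the identity on $[0,\Gamma]$. There are $b\in\R^d$ and a random compact set $\mP_0\subset\R^d$ such that, for $f(x)=\frac12\|x-b\|^2$, every randomized method with at most
\[
\frac1\Gamma\min\Big\{\frac d\epsilon,\ \frac1{\epsilon^2}\Big\}
\]
LMO calls fails, with probability at least $3/4$, to return a point with $\dec(c)\le\epsilon$. The same holds for $\res$.

The instances satisfy \eqref{eq:growth} with $c^0=0$ and $\Delta=R\le\Gamma$. Their atoms satisfy $\|p\|^2\le\Gamma\max\{1,1/(d\epsilon)\}$. If $\gamma$ is linear near $0$, as SCAD is, then $\|p\|\le C$.
\end{thm}
\begin{proof}
The quantities $H$, $K$, $1/\nu$ and $1/A$ are polynomial in $\ell$, and $S^2=H^22^\ell$. Take the largest $\ell$ with $\epsilon\le c_1(A\nu/S)^2$. Then $\ell=\Theta(\log(1/\epsilon))$ and $N\ge\epsilon^{-1}\ell^{-O(1)}$. Let
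\[
n=\min\{\lfloor d/2\rfloor-K-1,\ \lfloor\nu_0^2N/48\rfloor\}.
\]
For large $C$ and small $\epsilon_0$ we have $8\le n\le\nu^2S^2/48\le N$, and $n\ge\min\{d,1/\epsilon\}\,\ell^{-O(1)}$. Choose $\Lambda$ as in Lemma \ref{lem:decode}, and pad the atoms and $b$ with zeros to dimension $d$.

By Property \ref{prop:sim}, a method with $T$ LMO calls can be simulated with $T$ counter queries. By Lemma \ref{lem:decode}, an output with $\dec(c)\le\epsilon$ determines $s_\rt=\sign(\xi_{[\rt]})$. Lemma \ref{lem:query} now gives the bound for $\dec$, and Property \ref{prop:res} gives it for $\res$. The last claims follow from \eqref{eq:coercive}, $f(0)=O(K)$ and $\|p\|=O(\Lambda)$.
\end{proof}

\paragraph{Tightness.} Take $\phi(\xi)=\xi$, and normalize the atoms so that Theorem \ref{th:upper} applies with $L=\max_p\|p\|^2$. For SCAD, the constants $L$, $R$ and $\Delta$ are at most polylogarithmic, so the two theorems match up to logarithmic factors for every $d\ge\Gamma$. For LSP and MCP the same is true when $d\ge1/\epsilon$. For smaller $d$ the bound $d\Delta/\epsilon$ is still attained, but by instances with $L$ of order $1/(d\epsilon)$.

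\paragraph{Comparison with RP-CGM.} Theorem \ref{th:lower} allows $\phi$ to grow quadratically and $\gamma'$ to be bounded away from zero, as assumed in \cite{SB}. Against a deterministic method, the dictionary can also be made finite. Fix an instance on which the method fails. Keep only the atoms that were returned, those in the output, and those in a point $c'$ that witnesses $\dec(c)>\epsilon$. Neither the run nor its failure changes. So no method that learns the atoms only through the LMO has a dimension-free $O(1/t)$ rate of the kind stated in \cite[Theorem 3]{SB}.

\subsection{Screening}

Gap-based screening first computes a \emph{safe region}: a vector $z$ and a radius $\varrho$ such that
\begin{equation}\label{eq:safe}
\max_{p\in\mP_0}|p^T(z+\nabla f(Pc^*))|\le\varrho\qquad\text{for some stationary point }c^* .
\end{equation}
For convex penalties $O(1/\varrho^2)$ LMO calls suffice, which is the source of the support identification rate in \cite{SB}. For concave penalties there is no bound polynomial in $1/\varrho$, even with polynomial dependence on $d$.

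\begin{corollary}[Safe regions]\label{cor:screen}
Let $\gamma$ satisfy assumption \ref{as:lower} and be linear near $0$, and let $\phi(\xi)=\xi$. There is a constant $C$ such that, for all large $d$, there are random least squares instances in $\R^d$ with $\|p\|\le C$ and $\|b\|^2\le Cd$ with the following property. Any randomized method that finds $z$ satisfying \eqref{eq:safe} with $\varrho=d^{-C}$, with probability above $1/4$, makes $2^{\Omega(\sqrt d)}$ LMO calls.
\end{corollary}
\begin{proof}
Take $n=8$ and the largest $\ell$ with $2K+18\le d$, so that $\ell=\Theta(\sqrt d)$. A stationary point has $\dec(c^*)=0$ by Property \ref{prop:res}, so Lemma \ref{lem:decode} applies to it. Its register coefficients are positive, and hence
\[
-q_i^T\nabla f(Pc^*)=\gamma'(a+\xi_i^*)=\gamma'(a)-(2h+O(A))\,\xi_i^* .
\]
On the root register, $|\xi_i^*|\ge2A/H\ge d^{-O(1)}$. For large $C$, the signs of $\gamma'(a)-q_i^Tz$ on that register therefore equal $s_\rt$. Apply Property \ref{prop:sim} and Lemma \ref{lem:query}.
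\end{proof}

\section{Conclusion}

In all but very small dimensions, the number of LMO calls needed for nonconvex gauge penalized problems is $\min\{d/\epsilon,1/\epsilon^2\}$, up to logarithmic factors. The rate $1/t$ of convex CGM therefore survives nonconvexity at the price of one factor of the dimension. The polynomial cost of safe regions does not survive.

These results count oracle calls, and hence atoms. Algorithm 1 takes polynomially many iterations, but our bound on its gradient evaluations can exceed that of plain CGM, and each iteration solves \eqref{eq:V}. We have not tested it numerically. Two questions remain: whether the logarithmic gap can be closed, and whether LSP and MCP admit a better rate when $L$ is bounded and $d\ll1/\epsilon$.

\appendix

\section{Proof of Corollary \ref{cor:fw}}\label{app:fw}

Translate and scale so that $x^0=0$ and $D=\frac12$. Then $H$ bounds both $L_g$ and $\max_{\mathcal C}\|\nabla g\|$. In $\R^{d+1}$, use the atoms $(p,\frac12)$ for $p\in\mathcal C$, and set
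\[
\gamma=0,\qquad\phi(\xi)=\xi,\qquad f(x,\xi)=g(x)+\Lambda(2\xi-1)^2,\qquad\Lambda=112H^3/\epsilon^2 .
\]
Let $c^0$ put weight $1$ on $(0,\frac12)$. For $M=\|c\|_1$, write $Pc=(M\bar x,M/2)$ with $\bar x\in\mathcal C$. Then
\begin{align*}
F(c)-F(c^0)&\ge-\Delta_0-H|M-1|+(\Lambda-H)(M-1)^2\\
&\ge-2\Delta_0+\tfrac\Lambda2(M-1)^2\ \ge\ -4\Delta_0+\Delta_0M .
\end{align*}
So assumption \ref{as:upper} holds with $\Delta=4\Delta_0$, $R=4$, $\beta=0$ and $L=8\Lambda$. In particular $\kappa=O(H^3/\epsilon^3)$.

Apply Theorem \ref{th:upper} with $t=\max\{(d+2)\Delta/\epsilon,\ (d+1)\log(4\kappa)\}$. The output has nonnegative slacks and $\sum_pc_p\delta_p\le\epsilon$. Since $F(c)\le F(c^0)+12\Delta_0$, the second inequality above gives $|M-1|\le\epsilon/(2H)\le\frac12$.

The slack of $(p,\frac12)$ is $\delta_p=\nabla g(M\bar x)^Tp+2\Lambda(M-1)$. Hence, for all $p\in\mathcal C$,
\[
\nabla g(M\bar x)^T(\bar x-p)=\frac1M\sum_{p'}c_{p'}\delta_{p'}-\delta_p\le2\epsilon .
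\]
Replacing $M\bar x$ by $\bar x$ changes the left side by at most $H|M-1|\le\epsilon$. \qed

\section{Proof of Property \ref{prop:U}}\label{app:U}

(1) Each $U_y$ has the form $\omega(u)W'(Su)/(HS^2)$, where $W'$ is defined by the recursion \eqref{eq:W}. The leaf values are $\pi^I$ if $y=0$, and the constants $-2y^T\sigma_I$ otherwise. At height $j$, the functions in this recursion are bounded in absolute value by $E_j+2=O(\ell2^j)$. Let $a_j$ and $b_j$ bound the norms of their gradients and Hessians.

The gates and drives at height $j$ take values in $[0,1]$. Their gradients have norm $O(\sqrt k\,2^{-j/2})$, and their Hessians have norm $O(k2^{-j})$. The coefficients of $W_{I0}$ and $W_{I1}$ in \eqref{eq:W} are nonnegative and sum to at most $1$. The product rule therefore gives
\[
a_j\le a_{j-1}+O(\ell\sqrt k\,2^{j/2}),\qquad b_j\le b_{j-1}+O(\sqrt k\,2^{-j/2}a_{j-1}+\ell k).
\]
Thus $a_j=O(\ell^{3/2}2^{j/2})$ and $b_\ell=O(\ell^3)$. Since $S=H2^{\ell/2}$, another use of the product rule gives
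\[
|U_y|=O(\ell/H^3),\qquad\|\nabla U_y\|=O(\ell^{3/2}/H^2),\qquad\|\nabla^2U_y\|=O(\ell^3/H).
\]
As $\nu=1/(400\ell H)$, the claim follows for large $C_0$.

(2) We have $\widehat W\le W$, and at most one leaf has a nonzero multiplier, which lies in $[0,1]$.

(3) By (1), $\nu\|u\|\le\nu/8+\nu/(2S)<\nu/4$, so $\omega=1$ near $u$. Thus $\nabla U_0(u)=\nabla W(Su)/(HS)$. Multiplying the hypothesis by $HS$ gives $\|\nabla W(Su)-(HD)(Su)\|\le\nu_0/2$. Lemma \ref{lem:counter} applies at the point $Su$, where $\eta^\rt=H\,s_\rt\odot u_{[\rt]}$. \qed

\end{document}
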